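# The Worst Case of Minimum Degree Orderings: Subquadratic Fill-In with External Degrees on Planar Designs, Quadratic Fill-In on a Banded Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Cholesky software commonly orders the parameters of a crossed random effects model by a minimum degree rule. We prove that there is an absolute constant $\alpha<1$ such that, on every planar graph with $n$ vertices, the minimum external degree rule gives a factor with $O(n^{2\alpha})$ non-zeros that is computed in $O(n^{3\alpha})$ flops. This holds for every tie-breaking, with or without multiple elimination, provided that all indistinguishable vertices are detected and eliminated together. To our knowledge, no subquadratic bound was known for any minimum degree rule, even on the square grid. Planarity cannot be replaced by the existence of small separators: we construct a balanced, cyclically banded 2-factor design that has a factor of linear size, but on which both the true and the external degree rule always produce quadratic fill-in.

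## 1 Introduction

The 2-factor crossed random effects model explains the rating of product $j$ by customer $i$ as

$$y_{ij}=\mu+a_i+b_j+\epsilon_{ij},\qquad (i,j)\in S\subseteq[I]\times[J].$$

With Gaussian effects and known variances, the posterior is Gaussian and can be sampled through the Cholesky factor $\mathbf L$ of its precision matrix. The global mean $\mu$ is best ordered last ([S], theorem 6.2). The cost then depends on how one orders the *design graph*, which joins every customer to the products they rated.

In practice this choice is left to a heuristic. The thesis [S], from which we start, tests the multiple minimum degree ordering (MMD). On a shuffled copy of a banded design, called the Markovian Design there, MMD recovers a sparse factor. On Erdős–Rényi designs it does not, and this is read as evidence that no good ordering exists. Pandolfi et al. [2024] also use a minimum degree variant to assess the cost of random designs. Such experiments raise two questions. Is there a broad class of designs on which the heuristic provably avoids a dense factor? And can it return a dense factor when a very sparse one exists?

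The rule goes back to Tinney and Walker [1967]. Liu [1985] added multiple elimination and external degrees, the two ingredients of MMD; see George and Liu [1989] for the history. The known worst-case results are lower bounds. Berman and Schnitger [1990] showed that unfavourable tie-breaking gives fill-in of order $n^{\log_3 4}$ on a toroidal grid. Cummings et al. [2021] built graphs of size $O(k\log k)$ on which every tie-breaking creates a clique of size $k$. Nested dissection, in contrast, guarantees $O(n\log n)$ non-zeros on planar graphs (Lipton et al. [1979]). For minimum degree we know of no earlier bound on planar graphs below the trivial $O(n^2)$.

### 1.1 Main Contributions

Our main result is theorem 3.1. On every planar graph, the minimum external degree rule produces columns with $O(n^\alpha)$ non-zeros, for an absolute constant $\alpha<1$. Storage is $O(n^{2\alpha})$ and the number of flops is $O(n^{3\alpha})$. The graph need not be bipartite or of bounded degree, and ties may be broken arbitrarily.

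The theorem concerns exact external degrees. It does not cover the true degree rule, the approximate degrees of Amestoy et al. [1996], or codes that recognize only some of the indistinguishable vertices. The value of $\alpha$ given by the proof is very close to $1$.

Theorem 4.1 answers the second question. We give a balanced design in which the obvious ordering needs $O(n)$ storage and flops, while every run of the true or external degree rule needs $\Omega(n^2)$ storage and $\Omega(n^3)$ flops. No ordering can miss the optimum by a larger order. Compared with Cummings et al. [2021], the example loses no logarithmic factor, is banded, and also covers external degrees and multiple elimination.

### 1.2 Outline of This Paper

Section 2 defines the rules and describes elimination as a merging process. Section 3 treats planar designs and Section 4 the banded design. Sections 5 and 6 contain a summary and open questions. One elementary inequality is verified in Appendix A.

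### 1.3 Conventions and Definitions

Graphs are finite and simple, and $n$ is the number of vertices. We leave out $\mu$, which adds one row to $\mathbf L$.

To *eliminate* a vertex means to join its neighbours pairwise and delete it. In the current graph, $N[v]$ consists of $v$ and its neighbours. The possible non-zeros in the column of $v$ are indexed by $N[v]$ at the moment of elimination (Rose et al. [1976]), and $n_L$ is their total number. The *fill-graph* contains every edge that ever appears. The number of flops is of the order of $n_L$ plus the number of 3-cycles in the fill-graph ([S], Sections 3 and 4). This is also the order of the sum of the squared column counts.

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Minimum Degree Ordering as a Merging Process

### 2.1 The Rules

Vertices $v,v'$ are *twins*, or indistinguishable, if $N[v]=N[v']$. The *external degree* $\operatorname{ext}(v)$ is the number of neighbours of $v$ that are not twins of $v$.

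**Definition 2.1.** A *minimum degree run* proceeds in stages. At the start of a stage, every remaining vertex receives a score with

$$\operatorname{ext}(v)\le \operatorname{score}(v)\le \deg(v).$$

A non-empty set of pairwise non-adjacent vertices of minimum score is chosen. Each of these *pivots* is eliminated together with some subset of its twins. The run is an *external degree run* if the score is always $\operatorname{ext}(v)$ and every pivot is eliminated with all its twins.

The original rule uses the score $\deg(v)$ and one pivot per stage. MMD with exact twin classes and zero tolerance is an external degree run that takes a maximal set of pivots in each stage. Pivots of the same stage do not affect each other's neighbourhoods.

### 2.2 Elements

We use the standard element model (George and Liu [1989]). Subdivide every edge and regard the new vertices as eliminated from the start. An *element* $e$ is a connected component of the subgraph induced by the eliminated vertices. Its *boundary* $\partial e$ is the set of remaining vertices adjacent to it, and its *size* is $|e|=|\partial e|$. We say that $v$ *lies on* $e$ if $v\in\partial e$.

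Two remaining vertices are neighbours exactly when they lie on a common element. Eliminating $v$ merges $v$ and all elements on which it lies into one element with boundary $N[v]\setminus\{v\}$. In particular, an element stays unchanged until a vertex on it is eliminated, and $\sum_e|e|$ never increases.

A vertex $v$ is *flanked* by elements $e\ne f$ if it lies on both and $N[v]=\partial e\cup\partial f$.

**Lemma 2.1.** *Suppose $v$ is flanked by $e$ and $f$. For as long as $v$ remains, $N[v]=\partial e'\cup\partial f'$, where $e'$ and $f'$ are the current elements containing $e$ and $f$.*

*Proof.* Eliminating a vertex outside $N[v]$ changes neither side. If a vertex $z\in\partial e'$ is eliminated, then $N[v]$ becomes $(N[v]\cup N[z])\setminus\{z\}$. The boundary of the element containing $e'$ becomes $N[z]\setminus\{z\}\supseteq\partial e'\setminus\{z\}$, and $f'$ is either unchanged or part of that same element. The identity is therefore preserved. The case $z\in\partial f'$ is symmetric. ∎

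## 3 Fill-In of Planar Designs

**Theorem 3.1.** *There is an absolute constant $\alpha<1$ with the following property. For every planar graph and every external degree run, each column of $\mathbf L$ has $O(n^\alpha)$ possible non-zeros, $n_L=O(n^{2\alpha})$, and the factorization takes $O(n^{3\alpha})$ flops.*

A dense factor can arise only if elements keep growing while almost all remaining vertices survive. We show that planarity prevents this. It enters through two consequences of Euler's formula. The first is that a planar graph on $q$ vertices has at most $3q$ edges. The second is the following.

**Lemma 3.2.** *Consider a planar bipartite graph with sides $Y$ and $Z$ in which every vertex of $Y$ has degree at least $3$. It has at most $6|Z|$ edges, and $|Y|\le 2|Z|$.*

*Proof.* The number $p$ of edges satisfies $3|Y|\le p\le 2|Y|+2|Z|$. ∎

### 3.1 States of a Run

Fix an external degree run on a planar graph. For real $t\ge2$, *state $t$* is the situation at the start of the first stage whose pivots have external degree greater than $t$. If there is no such stage, it is the end of the run. The state depends only on $\lfloor t\rfloor$, and we think of $t$ as time. Let $n(t)$ be the number of vertices remaining in state $t$.

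**Lemma 3.3.**

*(a) In state $t$, every element has size at most $t$ and every vertex has external degree greater than $t$.*

*(b) Let $T\ge 3$ be an integer and $e$ an element of state $T$ that is not an element of state $T-1$. If $\lambda(e)$ vertices of $e$ were eliminated between these two states, then $T\le |e|+\lambda(e)$.*

*Proof.* Eliminating a pivot with all its twins creates an element whose size is the external degree of the pivot. This gives (a).

For (b), let $v$ be the first vertex of $e$ eliminated after state $T-1$. No neighbour of $v$ was eliminated in between, since it would also belong to $e$. Hence $N[v]$ is the same as in state $T-1$ and has more than $T$ members. Each of them either lies on $e$ or is counted by $\lambda(e)$. ∎

Theorem 3.1 will follow from the next statement.

**Proposition 1.** *There are absolute constants $K,t_0\in\mathbb N$ and $\varepsilon>0$ such that $n(Kt_1)\le(1-\varepsilon)\,n(t_1)$ for every integer $t_1\ge t_0$.*

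For its proof we fix the *window* $[t_1,t_2]$ with $t_2=Kt_1$, and put

$$m=n(t_1),\qquad \lambda=n(t_1)-n(t_2),\qquad \delta=\lambda+m\,t_1^{-1/4}.$$

Hidden constants will not depend on $K$. The vertices remaining in state $t_2$ are called *survivors*.

In state $t_1$, delete all elements of size at most $1$, and keep only one element of size $2$ for each boundary. This changes neither the rest of the run nor the validity of lemma 3.3. By planarity at most $3m$ elements of size $2$ are left. By lemma 3.2 the larger elements have total size at most $6m$. So from state $t_1$ on,

$$\sum_e|e|\le 12m. \tag{1}$$

The *nominal size* $x_e$ of an element is $|e|$ if $e$ is present in state $t_1$. It is $T$ if $e$ first appears in state $T>t_1$. Elements of one state are disjoint, so lemma 3.3 gives, in every state $t$ of the window,

$$|e|\le x_e\le t,\qquad \sum_e(x_e-|e|)\le\lambda. \tag{2}$$

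### 3.2 Pairs of Elements

An element is *heavy* if its size is at least $\sqrt{t_1}$, and *light* otherwise. For heavy elements $e\ne f$, let $W(e,f)$ be the set of survivors that, in some state of the window, are flanked by $e$ and $f$ and lie on no other heavy element. We call $\{e,f\}$ a *pair* if its weight $w_{ef}=|W(e,f)|$ is positive. A pair is *active* at time $t\ge t_1$ if both of its elements belong to state $t$.

**Lemma 3.4.**

*(a) Pairs that are active at the same time have disjoint sets $W(e,f)$.*

*(b) The two elements of a pair are contained in different elements of state $t_2$.*

*(c) If $\{e,f\}$ is active exactly on $[t',t'')$, then*

$$t''\le |e|+|f|-2w_{ef}. \tag{3}$$

*In particular, $t''\le 2t'$.*

*Proof.* (a) Suppose $v$ qualifies for $W(e,f)$ in state $\sigma$ and for $W(e',f')$ in state $\sigma'\ge\sigma$, and both pairs are active at time $t$. If $t\le\sigma$, then $e'$ and $f'$ are present in state $\sigma$, so the pairs coincide. If $t>\sigma$, then no vertex of $N[v]=\partial e\cup\partial f$ is eliminated between states $\sigma$ and $t$. The elements on which $v$ lies are thus unchanged, and the pairs coincide again.

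(b) Otherwise, by lemma 2.1, a vertex $v\in W(e,f)$ would have $N[v]=\partial F$ for an element $F$ of state $t_2$. Then $\operatorname{ext}(v)<|F|\le t_2$, contrary to lemma 3.3(a).

(c) By lemma 2.1, all vertices of $W(e,f)$ are flanked by $e$ and $f$ in state $t''-1$. They are twins and lie on both elements, so

$$t''\le\operatorname{ext}(v)\le|\partial e\cup\partial f|-w_{ef}\le |e|+|f|-2w_{ef}$$

for each such vertex $v$. ∎

The factor $2$ in (3) is the advantage of the external degree. With the true degree it would be $1$.

Call a vertex *one-sided* in state $t$ if it lies on exactly one heavy element $e$, and $|e|\ge t-t_1^{3/4}$. An *incidence* is a couple $(v,e)$ with $e$ heavy and $v\in\partial e$.

**Lemma 3.5.** *In every state of the window, all but $O(\delta)$ vertices are one-sided or belong to $W(e,f)$ for an active pair. Likewise, for all but $O(\delta)$ incidences $(v,e)$, the vertex $v$ is one-sided or belongs to $W(e,f)$ for an active pair containing $e$.*

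*Proof.* By (1) there are at most $12m/\sqrt{t_1}$ heavy elements. By lemma 3.2, the vertices lying on three or more of them have $O(\delta)$ incidences in total. Every other vertex has at most two incidences, so it is enough to count the exceptional vertices among these.

Call $v$ a *hub* if the light elements on which it lies have total size greater than $t_1^{3/4}$. Since $\sum_{e\text{ light}}|e|^2\le12m\sqrt{t_1}$, there are $O(\delta)$ hubs. All degrees exceed $t$. So a vertex on no heavy element is a hub, and a vertex on exactly one heavy element is a hub or is one-sided.

Now let $v$ lie on exactly two heavy elements $e,f$. If $v$ is flanked by them, it belongs to $W(e,f)$ or is one of at most $\lambda$ non-survivors. It remains to bound the number $D$ of such vertices that are not flanked by their two heavy elements.

Call the heavy elements, and the vertices on no heavy element, *centres*. There are $O(\delta)$ centres. For a vertex $h$, let $c(h)$ be $h$ itself if $h$ is a centre, and otherwise a fixed heavy element on which $h$ lies. Each of the $D$ vertices $v$ shares a light element $g_v$ with some $h_v\notin\partial e\cup\partial f$. Note that $c(h_v)\notin\{e,f\}$.

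Colour the centres red or blue independently and uniformly. Keep $v$ if $e,f$ are red and $c(h_v)$ is blue. Some colouring keeps at least $D/8$ vertices. For kept $v$, the vertex $h_v$ is not itself kept, because $c(h_v)$ is blue. Contract each such $h_v$ into $c(h_v)$. Then contract each of the elements $g_v$ into one adjacent vertex of this kind. In the resulting planar graph, every kept vertex is adjacent to two red centres and a blue one. Lemma 3.2 gives $D=O(\delta)$. ∎

### 3.3 The Number of Pairs

A heavy element $e$ is *large* at time $t$ if $x_e\ge t/9$. Let $V(t)$ be the number of large elements of state $t$, and $E(t)$ the number of active pairs of large elements. Planarity alone would give $E\le3V$. However, the future merges use up one of these three edges per element.

**Lemma 3.6.** $\displaystyle\int_{t_1}^{t_2}\big(E(t)-2V(t)\big)\,dt\le O(m).$

*Proof.* Fix $t$. Let $V'(t)$ be the number of elements of state $t_2$ that contain a large element of state $t$. If such an element $F$ contains $j$ of them, partition $F$ into $j$ connected parts with one in each, and contract the parts. Since $F$ is connected, at least $j-1$ pairs of its parts are adjacent. This gives at least $V(t)-V'(t)$ edges in total.

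For each active pair of large elements, choose a vertex of $W(e,f)$ and use it as an edge between the two corresponding parts. The chosen vertices are distinct survivors by lemma 3.4(a). The new edges differ from the previous ones by lemma 3.4(b). The result is a simple planar graph on $V(t)$ vertices, so

$$E(t)\le2V(t)+V'(t).$$

Let $\nu(F)$ be $|F|$ plus the number of vertices of $F$ eliminated during the window. If $e\subseteq F$, then $x_e\le\nu(F)$ by lemma 3.3(b). Hence $F$ contributes to $V'(t)$ only for $t\le9\nu(F)$. By (1), $\int V'(t)\,dt\le9\sum_F\nu(F)\le 9\cdot13m$. ∎

### 3.4 The Sizes of Elements

A merge at time $t$ produces an element of size about $t$, so its parts cannot all have had size close to $t$. We express this through

$$k(r)=3r-4r^2,\qquad M(t)=\sum_e|e|\,k(|e|/t),$$

where the sum runs over all elements of state $t$.

**Lemma 3.7.** $\displaystyle\int_{t_1}^{t_2}M(t)\,\frac{dt}{t}\ge-O(m).$

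*Proof.* Let $R(r)=3r^2-2r^3$ on $[0,1]$. This function is increasing, has Lipschitz constant $3/2$, is convex on $[0,1/2]$, and satisfies $R(r)+R(1-r)=1$.

If $r_i\ge0$ and $\sum r_i\le1$, then $\sum R(r_i)\le1$. Indeed, if all $r_i\le1/2$, use $R(r_i)\le r_i$. If $r_1>1/2$, convexity bounds the sum of the other terms by $R(1-r_1)$. For arbitrary $r_i\in[0,1]$, the Lipschitz bound now gives

$$\sum_iR(r_i)\le1+\tfrac32\Big(\sum_ir_i-1\Big)_+. \tag{4}$$

Consider the potential $P(t)=t\sum_eR(|e|/t)$. By (1), $0\le P(t)\le18m$. Since $R(r)-rR'(r)=-r\,k(r)$, we have $P'(t)=-M(t)/t$ between integers.

At an integer $T$, let $F$ be a new element and $e_1,\dots,e_j$ the elements of state $T-1$ inside it. We have $|F|\le\min(T,\sum|e_i|)$. By (4) and lemma 3.3(b), the contribution of $F$ to the jump of $P$ is

$$T\Big[R\big(|F|/T\big)-\sum_iR\big(|e_i|/T\big)\Big]\ge-\tfrac32\lambda(F)-\tfrac32\Big(\sum_i|e_i|-|F|\Big).$$

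Over the window, the terms $\lambda(F)$ add up to at most $m$. The last brackets add up to the total decrease of $\sum_e|e|$, which is at most $12m$. The integral in the lemma equals $P(t_1)-P(t_2)$ plus the sum of all jumps, and the claim follows. ∎

### 3.5 The Lifetime of a Pair

By (3), a pair that stays active for long has small weight, so many such pairs are needed to hold all the vertices. Short lifetimes, on the other hand, keep one element close to size $t$, where $k$ is negative. Lemmas 3.6 and 3.7 limit these two possibilities. The next lemma shows that no mixture of them works either. Put

$$\varphi(r)=\frac2r\,\mathbf 1_{r\ge1/9}+8.4\,k(r),$$

which is bounded on $(0,1]$. For a pair active at time $t$, define

$$H_{ef}(t)=t\,\mathbf 1_{\min(x_e,x_f)\ge t/9}-w_{ef}\big[\varphi(x_e/t)+\varphi(x_f/t)\big].$$

**Lemma 3.8.** *If a pair is active exactly on $[t',t'')$ and $t'>t_1$, then*

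$$\int_{t'}^{t''}\Big(H_{ef}(t)-\frac{w_{ef}}{80}\Big)\frac{dt}{t}\ge0.$$

The proof uses only (3) and the identity $\max(x_e,x_f)=t'$. It is given in Appendix A.

### 3.6 Proof of the Main Theorem

*Proof of proposition 1.* Fix $t$ in the window and let $Z(t)$ be the number of one-sided vertices. Light elements contribute $O(m/\sqrt{t_1})$ to $M(t)$. For a large element we have $2t\le 2t|e|/x_e+18(x_e-|e|)$, and $k$ is Lipschitz on $[0,1]$. With (2) this gives

$$2tV(t)+8.4\,M(t)\le\sum_{e\text{ heavy}}|e|\,\varphi(x_e/t)+O(\delta).$$

The sum on the right has one term $\varphi(x_e/t)$ for each incidence. At a one-sided vertex, $1-t_1^{-1/4}\le x_e/t\le1$. Since $\varphi(1)=-6.4$, this term is at most $-1$ when $t_0$ is large. Lemmas 3.4(a) and 3.5 therefore yield

$$t\big(E(t)-2V(t)\big)-8.4\,M(t)\ge\sum_{\text{active}}H_{ef}(t)+Z(t)-O(\delta).$$

Lemma 3.5 also gives $\sum_{\text{active}}w_{ef}+Z(t)\ge m-O(\delta)$. Hence

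$$t\big(E(t)-2V(t)\big)-8.4\,M(t)\ge\sum_{\text{active}}\Big(H_{ef}(t)-\frac{w_{ef}}{80}\Big)+\frac m{80}-O(\delta). \tag{5}$$

Integrate (5) over the window with respect to $dt/t$. The left side gives at most $O(m)$ by lemmas 3.6 and 3.7.

On the right, pairs with $t_1<t'$ and $t''\le t_2$ contribute a non-negative amount by lemma 3.8. By lemma 3.4(c), all other pairs contribute only on $[t_1,2t_1]$ and $[t_2/2,t_2]$. We have $H_{ef}\ge-O(w_{ef})$, and the active weights sum to at most $m$, so these pairs contribute at least $-O(m)$. Thus, for an absolute constant $C$,

$$\Big(\frac m{80}-C\delta\Big)\log K\le Cm.$$

Choose $K$ with $\log K\ge160C$. Then $\delta\ge m/(160C)$. If $t_0$ is also so large that $t_0^{-1/4}\le1/(320C)$, we obtain $\lambda\ge m/(320C)$. ∎

*Proof of theorem 3.1.* Iterating proposition 1 gives $n(t)=O(nt^{-\beta})$ for an absolute $\beta\in(0,1)$. Put $\alpha=1/(1+\beta)$. If some pivot has external degree greater than $t$, then $n(t)>t$, and so $t=O(n^\alpha)$.

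A column also contains twins of the pivot, which we bound next. Consider a stage that takes place before state $t$ is reached, and a twin class of $q$ vertices at its start. These vertices form a clique, and all elements have size at most $t$. Restrict all boundaries to the class. Restricted boundaries of size $2$ cover at most $3q$ couples of vertices. By lemma 3.2, the larger ones have total size at most $6q$ and so cover at most $3qt$ couples. Hence $\binom q2\le3q+3qt$, that is, $q\le6t+7$.

Every vertex eliminated before state $t$ therefore has column count $O(t)$. In particular, all column counts are $O(n^\alpha)$. At most $n(t)$ vertices are eliminated between states $t$ and $2t$. For $p\in\{1,2\}$, summing over the powers of two $t=O(n^\alpha)$ bounds the sum of the $p$-th powers of the column counts by

$$O\Big(n\sum_t t^{\,p-\beta}\Big)=O\big(n^{1+\alpha(p-\beta)}\big)=O(n^{p\alpha}).\qquad∎$$

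## 4 Fill-In of the Rail Design

In a planar graph few vertices can lie on three large elements. We now construct a banded design in which many vertices lie on eight.

### 4.1 Rail Design

Let $\ell\ge5$ and take *positions* $p\in\mathbb Z_\ell$. A *type* is a number $i\in\{1,\dots,9\}$, and a *rail* is one of the $36$ sets $\rho=\{i,j\}$ of two types. The products are the *items* $(i,p)$ and the *junctions* $(\rho,p)$.

Let $G_0$ be the graph on the products in which, for every rail $\rho=\{i,j\}$ and position $p$, the *cell*

$$\{(\rho,p-1),\ (\rho,p),\ (i,p),\ (j,p)\}$$

is a clique. Junctions have degree $6$ in $G_0$ and items have degree $24$.

For every edge of $G_0$ we introduce customers who rate exactly its two endpoints. We use ten customers if both endpoints are junctions, and one otherwise. Every customer then rates $2$ products and every product is rated by $24$ customers. The design thus has balanced levels, with $I=540\ell$ and $J=45\ell$. Like the Markovian Design of [S], it is invariant under cyclic shifts and links only nearby positions.

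**Theorem 4.1.** *The Rail Design has an ordering with $O(1)$ possible non-zeros per column. However, every minimum degree run creates a clique of at least $\ell/2$ vertices in the fill-graph. Every such run therefore has $n_L=\Omega(n^2)$ and needs $\Omega(n^3)$ flops.*

### 4.2 Gaps on the Rails

Suppose that all customers and some junctions have been eliminated, but no item. The remaining junctions cut each rail into *gaps*. The length of a gap is its number of cells. The *span* of a junction is the total length of the two gaps next to it. The following lemma shows that tie-breaking cannot preserve very short gaps.

**Lemma 4.2.** *Start with all gaps of length $1$. Repeatedly remove a junction whose span is minimal over all rails, provided that this span is less than $\ell/2$. If $\sigma$ is the current minimum span, then every gap has length at least $\sigma/4$.*

*Proof.* All gaps are shorter than $\ell/2$, so each rail keeps at least three junctions. Spans never decrease. Hence a newly created gap is at least as long as every existing one.

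Fix a current gap of length $g$, and follow the gap to its right from the moment the fixed gap was created. This neighbour has successive lengths $h_0\le g$ and $h_i=h_{i-1}+c_i$, where $c_i$ is the length of the gap it absorbs at its far end in its $i$-th merge.

The junction removed in that merge has minimum span $h_{i-1}+c_i$. Comparing it with the junction to its left gives $c_i\le g$. Comparing it with the junction to its right shows that the next gap has length at least $h_{i-1}$. So if there is a further merge, then $h_{i-1}\le c_{i+1}\le g$.

Thus $h_1\le2g$, and $h_i=h_{i-2}+c_{i-1}+c_i\le3g$ for $i\ge2$. The right end of the fixed gap therefore has span at most $4g$. ∎

*Proof of theorem 4.1.* For the first claim, eliminate the customers and then the products in the order of their positions $1,\dots,\ell$. The column of a product at position $p$ involves only the positions $p$, $p+1$ and $\ell$.

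For the second claim, consider any configuration from lemma 4.2, including the initial one $G_0$. The current graph is a union of cliques, one for each gap. The clique of a gap of length $g$ consists of its two end junctions and $2g$ items.

A junction has no twin. The adjacent junctions see different sets of items, and every item sees junctions of other rails. Items of different types are not twins either, since they see junctions of different sets of rails.

A junction of span $\sigma'$ therefore has score exactly $2\sigma'+2$. An item lies in eight gaps. A gap of length $g$ provides it with two junctions and $g$ items of another type, and these neighbours are distinct for the eight gaps. By lemma 4.2, every item has score at least

$$8(\sigma/4+2)=2\sigma+16>2\sigma+2. \tag{6}$$

Now follow an arbitrary run. While only customers have been eliminated, each remaining customer has degree $2$ and each product has degree at least $6$. Products have no twins during this phase. Indeed, $G_0$ has none, and an edge of $G_0$ that distinguishes two products is represented either by itself or by one of its customers. So all customers are eliminated first, and the run arrives at $G_0$.

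From there on, as long as $\sigma<\ell/2$, inequality (6) forces each stage to eliminate only junctions of minimum span. They are pairwise non-adjacent, so the stage is a sequence of steps as in lemma 4.2. Eventually $\sigma\ge\ell/2$. Some gap then has length at least $\ell/4$, and its items form a clique of size at least $\ell/2$. Since $n=585\ell$, this clique contains $\Omega(n^2)$ edges and $\Omega(n^3)$ 3-cycles. ∎

## 5 Summary

We described minimum degree ordering as a process in which elements merge. On planar graphs with exact external degrees, a fixed fraction of the remaining vertices is eliminated whenever the degree threshold grows by a fixed factor. This gives subquadratic storage and subcubic cost for every tie-breaking.

On the Rail Design the elements grow to linear size before a single item is eliminated. The success of MMD on the Markovian Design therefore does not extend to all balanced banded designs. A dense factor from MMD also does not, on its own, show that a design has no sparse factor.

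## 6 Future Work

### 6.1 True Degrees on Planar Designs

We have not decided whether the true degree rule can produce quadratic fill-in on planar graphs. Our argument needs the factor $2$ in (3). The same question is open for implementations that detect only some twins.

### 6.2 The Exponent

We made no attempt to optimize $\alpha$. Its best value is unknown, both for all planar graphs and for the square grid.

## Appendices

### A Detailed Proof of Lemma 3.8

One element of the pair first appears in state $t'$, so $\max(x_e,x_f)=t'$. The claim is unchanged if times, nominal sizes and the weight are all divided by $t'$. After this scaling, the nominal sizes are $1$ and $u\in(0,1]$, the interval is $[1,1+d)$, and the weight is some $w>0$. By (2) and (3), $2w\le u-d$. Write $d=su$ with $0\le s<1$.

Put $A=1-3u+4u^2$ and $B=u(1+3u-2u^2)$. Direct integration gives

$$\int_1^{1+d}\big[k(1/t)+k(u/t)\big]\frac{dt}t=\frac{3(1+u)d}{1+d}-\frac{2(1+u^2)(2d+d^2)}{(1+d)^2}=-\frac{d\,(A-sB)}{(1+d)^2}.$$

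The element of nominal size $1$ is large throughout the interval. Let $\Lambda\le d$ be the length of time for which the other element is large. Then

$$\frac1w\int_1^{1+d}H_{ef}(t)\,\frac{dt}t=\Lambda\Big(\frac1w-\frac2u\Big)-2d+\frac{8.4\,d\,(A-sB)}{(1+d)^2}=:\frac{d}{(1+d)^2}\,X,$$

where

$$\frac1w-\frac2u\ge\frac{2s}{u(1-s)}\ge0.$$

Since $d/(1+d)^2\ge\frac14\log(1+d)$, it suffices to prove $X\ge1/20$.

**Case $u<1/8$.** Drop the term with $\Lambda$. We have $A-sB\ge A-B=1-4u+u^2+2u^3\ge1/2$, so

$$X\ge4.2-2(9/8)^2>1.$$

**Case $u\ge1/8$.** Here $u/(1+d)\ge u/(1+u)\ge1/9$, so $\Lambda=d$. With $s_0=u/(1+u)$,

$$X\ge2\,\frac{(1+su)^2}{1-s}\Big(\frac s{s_0}-1\Big)+8.4\,(A-sB).$$

The fraction $(1+su)^2/(1-s)$ is increasing in $s$. At $s_0$ it equals $Y=(1+u+u^2)^2/(1+u)$. Since $s/s_0-1$ changes sign at $s_0$, we get

$$X\ge2Y\Big(\frac s{s_0}-1\Big)+8.4\,(A-sB)=(8.4A-2Y)+s\Big(\frac{2Y}{s_0}-8.4B\Big).$$

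The coefficient of $s$ is non-negative, because

$$\frac{2Y}{s_0}=\frac{2(1+u+u^2)^2}{u}\ge18u\qquad\text{and}\qquad 8.4B\le8.4\cdot\tfrac{17}8\,u=17.85\,u.$$

For the constant term, write $u=\frac12+z$ with $|z|\le\frac12$. Then

$$\begin{aligned}(1+u)(8.4A-2Y)&=6.4-20.8u+2.4u^2+29.6u^3-2u^4\\&=0.175+2.8z+z^2(43.8+25.6z-2z^2)\\&\ge0.175+2.8z+30z^2>0.1.\end{aligned}$$

Since $1+u\le2$, this gives $X\ge1/20$. ∎

## References

[S] The source thesis on sparse Cholesky factorization for 2-factor crossed random effects models. Section and theorem numbers refer to that text.

P. R. Amestoy, T. A. Davis and I. S. Duff. An approximate minimum degree ordering algorithm. *SIAM J. Matrix Anal. Appl.* 17, 1996.

P. Berman and G. Schnitger. On the performance of the minimum degree ordering for Gaussian elimination. *SIAM J. Matrix Anal. Appl.* 11, 1990.

R. Cummings, M. Fahrbach and A. Fatehpuria. A fast minimum degree algorithm and matching lower bound. *Proc. SODA*, 2021. arXiv:1907.12119.

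A. George and J. W. H. Liu. The evolution of the minimum degree ordering algorithm. *SIAM Review* 31, 1989.

R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16, 1979.

J. W. H. Liu. Modification of the minimum-degree algorithm by multiple elimination. *ACM Trans. Math. Software* 11, 1985.

A. Pandolfi, O. Papaspiliopoulos and G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729, 2024.

D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5, 1976.

W. F. Tinney and J. W. Walker. Direct solutions of sparse network equations by optimally ordered triangular factorization. *Proc. IEEE* 55, 1967.
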